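\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\VC}{\mathrm{VC}}

\title{Intersections in PAC Learning to Sample:\\ A Jump at Polylogarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In PAC learning to sample, a learner sees uniformly random members of an unknown concept $L^\star\subseteq\{0,1\}^n$ and must build a sampler for $L^\star$. Kalavasis, Li and Zampetakis solve this problem using an ERM oracle, a statistical query (SQ) learner, and oracles that sample from and count intersections of $n$ concepts. They also show that oracles for single concepts are not enough. We ask how far the number of concepts per intersection can be reduced when the class has small VC dimension $d$ and small dual VC dimension $d^*$.

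Our main result is an unconditional oracle lower bound. Polynomial-time learners need intersections of $\Omega(n/\log n)$ concepts already for SQ learnable classes with $d,d^*\le(\log n)^{3+o(1)}$. Quantitatively, there are classes with $d\le h$ and $d^*=O(h^3)$ on which intersections of $n/(1000h)$ concepts leave the learner with cost at least $2^h$.

The dimension in this example is optimal up to a polynomial: we give an algorithm that uses intersections of $O(d^*)$ concepts and runs in time $2^{\poly(d,d^*)}\poly(n)$. For constant dimension we determine the exact number of concepts needed per intersection. It is $d^*$ for dual VC dimension $d^*$, and $2^d$ for VC dimension $d$.
\end{abstract}

\section{Introduction}

A generative model is trained on valid strings and is expected to produce new ones. Kleinberg and Mullainathan \cite{KM} showed that this is possible in the limit for every countable family of infinite languages. To study the resources that generation requires, Kalavasis, Li and Zampetakis \cite{KLZ} turned to a model of De, Diakonikolas and Servedio \cite{DDS}. There the language is a Boolean concept, and the goal is to sample from it almost uniformly.

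The difficulty is that the language may occupy an exponentially small part of the cube, so a hypothesis can fit all the data and still consist almost entirely of invalid strings. The algorithm of \cite{KLZ} removes these hallucinations in rounds. It samples from the intersection of its hypotheses, labels the samples negative, and asks an ERM oracle for another hypothesis. Each round halves the intersection, and so up to about $n$ concepts are intersected.

Sampling from an intersection is a constraint satisfaction problem with one constraint for each concept. It is therefore important to keep the number of concepts small, and one may hope that a simple class needs only a few. This leads to our question:
\begin{center}
\emph{How many concepts must be intersected in order to learn to sample a class of small dimension?}
\end{center}

\section{The Oracle Model of \cite{KLZ}}

We identify a concept with its nonempty set of satisfying assignments in $\{0,1\}^n$, and write $U_A$ for the uniform distribution on $A$. Logarithms are in base $2$. We write $[r]=\{1,\dots,r\}$ and $[0,M)=\{0,\dots,M-1\}$. For concepts $c_0,c_1,\dots$ and a set $J$ of indices, let
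\[
P_J=\bigcap_{a\in J}c_a .
\]
The \emph{dual VC dimension} $\VC^*(C)$ is the largest number of concepts of $C$ on which points realize all membership patterns. It is bounded if and only if $\VC(C)$ is, since $\VC^*<2^{\VC+1}$ and $\VC<2^{\VC^*+1}$ \cite{Ass}.

\begin{definition}[PAC Learning to Sample \cite{DDS,KLZ}]
A learner \emph{$(\eps,\delta)$-learns to sample} $C$ if the following holds for every $L^\star\in C$. Given i.i.d.\ examples from $U_{L^\star}$, with probability at least $1-\delta$ it returns a sampler whose output law is within total variation distance $\eps$ of $U_{L^\star}$.
\end{definition}

An \emph{instance} consists of a class $C$, a name for each concept, and an implementation of the oracles below. Concepts are passed to and from the oracles by name.

\begin{definition}[$k$-Learner]
A \emph{$k$-learner}, and the sampler that it returns, access $C$ only through:
\begin{enumerate}
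\item an evaluation oracle, which decides whether a point lies in a concept;
\item an ERM oracle, which returns a concept with the fewest mistakes on a given labeled sample;
\item a generation oracle, which returns a uniform point in the intersection of at most $k$ concepts;
\item a counting oracle, which estimates the size of such an intersection within a requested factor $1+\eta$.
\end{enumerate}
The \emph{cost} is the total number of examples, oracle calls, and submitted points and names, during learning and one run of the sampler. A counting call costs an additional $1/\eta$.
\end{definition}

Our lower bounds allow unlimited computation between calls. Our upper bounds count all computation, and they also hold with the approximate generation oracles of \cite{KLZ}.

The reduction of \cite{KLZ} also uses an efficient distribution-free SQ learner \cite{Kea}. We call an instance \emph{SQ learnable} if it comes with a feature oracle $x\mapsto\mathrm{aux}(x)$ and an efficient SQ learner whose queries and hypotheses are polynomial-time functions of the features. In our lower bounds the $k$-learner may call $\mathrm{aux}$, so it can run the SQ learner in any way it likes.

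\section{Main Results}

In this language, \cite{KLZ} give a polynomial-time $k$-learner with $k=O(n)$ for SQ learnable classes with $\log|C|\le\poly(n)$. Their Hallucination Contraction lemma allows any contraction factor, and using $1/n$ in place of $1/2$ gives $k=O(n/\log n)$. On the negative side, they rule out $k=1$ assuming unique signatures.

\paragraph{Result I.} Our main result says that polylogarithmic dimension does not help at all.

\begin{inftheorem}[See Theorem \ref{thm:main}]
Let $D=\omega(\log^3n)$ and $k=o(n/\log n)$. No $k$-learner of polynomial cost learns to sample all SQ learnable instances whose VC and dual VC dimensions are at most $D$.
\end{inftheorem}

\paragraph{Result II.} At polynomially smaller dimension, very few concepts suffice. Our algorithm does not need an SQ learner.

\begin{inftheorem}[See Theorem \ref{thm:fpt}]
Classes of VC dimension $d$ and dual VC dimension $d^*$ can be learned to sample by an $O(d^*)$-learner in time $2^{\poly(d,d^*)}\poly(n,1/\eps,1/\delta)$.
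\end{inftheorem}

\paragraph{Result III.} For constant dimension we find the exact threshold.

\begin{inftheorem}[See Theorems \ref{thm:star} and \ref{thm:exact}]
Fix $d,d^*\ge1$. Classes of dual VC dimension at most $d^*$ admit a polynomial-time $k$-learner if and only if $k\ge d^*$. Classes of VC dimension at most $d$ admit one if and only if $k\ge2^d$. Below these thresholds the cost is $2^{\Omega(n)}$.
\end{inftheorem}

To summarize, consider the SQ learnable classes of size $2^{\poly(n)}$ whose two dimensions are at most $D$. The least $k$ that permits polynomial time is
\[
\Theta(D)\quad\text{if }1\le D\le(\log n)^{1/4},
\qquad\text{and}\qquad
\Theta(n/\log n)\quad\text{if }D=\omega(\log^3n).
\]
Our lower bounds need no assumption, but they concern learners that use the oracles as black boxes. The hardness result of \cite{KLZ} for $k=1$ is conditional and applies to all efficient algorithms.

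\subsection{Technical Overview}

We focus on Result I. We want decoys $c_0,\dots,c_{M-1}$, with $M=2^h$, that all contain the target. The ERM oracle can hand them out one at a time, provided that no negative example known to the learner lies in a decoy that is still unnamed. So a random point in any $k$-wise intersection of named decoys should avoid all unnamed ones. Two natural constructions fall short.

\paragraph{Nested Decoys} Let each decoy be a tiny subset of the previous one. Both dimensions are then $1$, but the cube is exhausted after $n$ decoys.

\paragraph{One Cell for Each Tuple} For each set $S$ of at most $k$ indices, create a cell of points that lie in exactly the decoys indexed by $S$. Give it relative size $2^{-10h|S|}$. Then $P_J$ is dominated by the cell $S=J$, as desired. But each point records a whole tuple, and the dual VC dimension is $k+1$.

\paragraph{Our Approach} A point in layer $t$ avoids all decoys after $c_t$. For each of the at most $h$ dyadic intervals that make up $[0,t)$, it records only a \emph{block} from a covering design. Any $s$ indices are covered by some block of capacity $s$, and such a block shrinks the cell by a factor $2^{-\Theta(hs)}$. A block takes only $O(h^2)$ bits to describe, however large $s$ is. This gives dual dimension $O(h^3)$.

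A block covers far more than $s$ indices, and a learner who knows the block can exploit this. We therefore hash each interval independently. The hash stays hidden until the ERM oracle has moved past the interval. Until then, any $j$ indices that the learner chooses in it need capacity at least $(1-\frac1{2h})j$. We raise the price of capacity by a factor $1+\Theta(1/h)$ whenever the interval length doubles. This outweighs the slack, so later layers are negligible. Over all $h$ lengths the price only doubles.

\paragraph{The Algorithms} Our learners draw artificial negatives from many small intersections at once. If they never found a small superset of the target, they would produce a long sequence of concepts in which each one cuts down the intersections of its predecessors. We show that classes of small dimension contain no such sequence.

\section{Related Work}

\paragraph{Learning from Satisfying Assignments} The plan of first finding a set in which the target is dense is due to \cite{DDS}. Feeding artificial negatives from intersections to an ERM oracle is the idea of \cite{KLZ}, the work closest to ours. Theorem \ref{thm:star} is a $k$-wise, black-box version of their hard class. To our knowledge, the dependence of $k$ on the dimension has not been studied before.

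\paragraph{Lower Bounds for Oracles} The limits of optimization oracles in online learning are studied in \cite{HK,AADDF,KS,Wu}. In particular, Wu \cite{Wu} separates oracle-efficient from unrestricted transductive learning on classes of quasi-polynomial size. Montasser \cite{Mon} shows that robust learning can require $\Omega(d^*)$ robust ERM calls. Li et al.\ \cite{LHSJG} give a random-oracle lower bound for mistake-bounded generation. None of these models has a generation oracle for intersections. Comparing the real execution with an idealized one, as in Lemma \ref{lem:sealed}, is a standard technique in this area.

\paragraph{Combinatorial Tools} Matou\v{s}ek's fractional Helly theorem \cite{Mat} suggested that $d^*$ is the right parameter. That theorem concerns whether intersections are empty, whereas we must compare their sizes. Covering families of small VC dimension are studied in \cite{PS}. Our dyadic bookkeeping follows the logarithmic method \cite{BS}. Lemma \ref{lem:cluster} is a variant of the low-crossing constructions of Chazelle and Welzl \cite{CW}. The entropy step in Lemma \ref{lem:fpt} resembles the local repetition lemma of \cite{FKT}.

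\subsection{AI Statement}
This paper, including its proofs, was produced by an AI system.

\section{Lower Bounds for PAC Learning to Sample}

In this section, a learner \emph{fails} on an instance if it does not $(1/4,1/3)$-learn to sample it.

\begin{theorem}[Main Lower Bound]\label{thm:main}
Let $n\ge2$, and let $h,k$ be positive integers with $\log n\le h\le n^{1/3}/5$ and $k\le n/(1000h)$. Every $k$-learner of cost less than $2^h$ fails on some SQ learnable instance with
\[
|C|\le2^h+1,\qquad \VC(C)\le h,\qquad \VC^*(C)\le21h^3 .
\]
\end{theorem}

Result I follows by taking $h=\lfloor\min\{(D/21)^{1/3},\,n/(1000k),\,n^{1/3}/5\}\rfloor=\omega(\log n)$.

\begin{theorem}\label{thm:star}
Let $1\le k\le n/400$. Every $k$-learner of cost less than $2^{\lfloor n/(40k)\rfloor}$ fails on some SQ learnable instance with $\VC^*(C)\le k+1$ and $\VC(C)\le\lfloor\log k\rfloor+1$.
\end{theorem}

Taking $k=d^*-1$ or $k=2^d-1$ gives the negative half of Result III.

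\subsection{Sealed Families}

Both proofs use the same framework. Let $10\le h\le n/40$ and $M=2^h$. Fix a set
\[
X=L\sqcup X_0\sqcup\dots\sqcup X_{M-1},\qquad |L|=2^{2h},\qquad |X|\le2^{0.6n},
\]
and a feature map $\mathrm{aux}$ on $X$. We call $X_t$ \emph{layer} $t$, and write $X_{\le\tau}$ and $X_{\ge a}$ for unions of layers.

\begin{definition}[Sealed Family]
Random sets $c_0,\dots,c_{M-1}$ with $L\subseteq c_a\subseteq L\cup X_{\ge a}$ are \emph{$k$-sealed} if the following holds for every $\tau<M$ and every nonempty $J\subseteq\{0,\dots,\tau\}$ with $|J|\le k$. Conditioned on any value of the traces $(c_a\cap X_{\le\tau})_{a<M}$, with probability at least $1-2^{-4h}$,
\begin{equation}\label{eq:sealed}
|P_J\setminus X_{\le\tau}|\le2^{-7h}\,|P_J\cap X_{\le\tau}| .
\end{equation}
\end{definition}

A sealed family defines a random instance. Put $c_M=L$ and $C=\{c_0,\dots,c_M\}$. Embed $X$ in $\{0,1\}^n$ by a uniformly random injection. Strings outside the image lie in no concept and have feature $\bot$. Give the concepts uniformly random distinct $n$-bit names, and let calls with invalid names return $\bot$. The ERM oracle returns the minimizer of least index. For $\eta\ge2^{-h}$, the counting oracle returns $|P_J|(1+2^{-h}\xi)$ with a fresh uniform $\xi\in[0,1]$. For smaller $\eta$ it returns $|P_J|$.

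\begin{lemma}\label{lem:sealed}
If the family is $k$-sealed, then every $k$-learner of cost less than $2^h$ fails on some outcome of this random instance.
\end{lemma}

\begin{proof}
Take $L$ as the target, run the learner, and run its sampler once. If the learner fails on no outcome, then the final string is a point of $L$ other than the examples with probability at least $\frac23(\frac34-2^{-h})>0.4$. We show that this probability is at most $2^{-2h}$.

Define an \emph{ideal run}, which is stopped if it exceeds the budget. Let $\tau$ be the largest index whose name has been returned so far, with $\tau=-1$ initially.
\begin{enumerate}
\item A submitted point that was never given to the learner is treated as lying outside $X$. A name that was never given is treated as invalid.
\item Generation and counting use $P_J\cap X_{\le\tau}$ in place of $P_J$, and return $\bot$ if it is empty.
\item ERM returns the minimizer of least index among $c_0,\dots,c_{\tau+1}$.
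\end{enumerate}
Each ERM call raises $\tau$ by at most one, so $c_M$ is never named. The budget excludes counting calls with $\eta<2^{-h}$. Every point given to the learner lies in $L\cup X_{\le\tau}$. All of $c_{\tau+1},\dots,c_M$ agree on this set, so on such points Item 3 agrees with the real ERM oracle.

We bound two bad events in the ideal run. The first is that a submitted string, or the final output, is a point of $X$ or a name that has not been given. The transcript depends on the injection and the names only through the values already given. Hence each string has probability at most $(|X|+M+1)/(2^n-2^h)\le2^{-4h}$ of causing this event.

The second is that \eqref{eq:sealed} fails at a generation or counting call. The probability of any given transcript with current index $\tau$ depends on the family only through its traces on $X_{\le\tau}$. Hence each call has probability at most $2^{-4h}$ of causing this event.

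Outside these events, the real and ideal answers to evaluation, feature and ERM calls coincide. By \eqref{eq:sealed}, the answers to a generation call are within total variation distance $2^{-7h}$. The answers to a counting call are uniform on $[z,(1+2^{-h})z]$, for two values of $z$ with ratio at most $1+2^{-7h}$. These laws are within distance $2\cdot2^{-6h}$.

Couple the two runs one call at a time. Except with probability $2^h(2\cdot2^{-4h}+2\cdot2^{-6h})\le2^{-2h}$, they agree and no bad event occurs. In that case the output is not a new point of $L$, since the only points of $L$ given in the ideal run are the examples.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}]
Let $h=\lfloor n/(40k)\rfloor$. For each nonempty $S\subseteq[0,M)$ with $|S|\le k$, put a cell of $2^{10h(k+1-|S|)}$ points, with feature $S$, in layer $\max S$. Points of $L$ have feature $\star$. Let $c_a$ consist of $L$ and the cells with $a\in S$. Then $|X|\le2^{10h(k+1)}\le2^{n/2}$.

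If $J\subseteq\{0,\dots,\tau\}$, the cell $S=J$ lies in $P_J\cap X_{\le\tau}$ and has at least $2^{10h}$ points. Relative to this cell, the rest of $P_J$ has size at most $2^{-8h}+\sum_{i\ge1}M^i2^{-10hi}\le2^{-7h}$. So the family is $k$-sealed, and Lemma \ref{lem:sealed} applies.

Every point lies in all concepts or in at most $k$ of them. So no point lies in exactly $k+1$ of some $k+2$ concepts, and $\VC^*(C)\le k+1$. Each point of a shattered set of size $m$ lies in at least $2^{m-1}$ concepts but not in all, so $2^{m-1}\le k$. The SQ learner is given in Appendix \ref{app:sq}.
\end{proof}

\subsection{The Construction for Theorem \ref{thm:main}}

The hypotheses imply $10\le h\le n/1000$. Set
\[
r=10h,\qquad Q=n^2,\qquad K=32Q,\qquad m_s=r\min\{s,2h\},\qquad \lambda_i=40(h+1+i)
\]
for $0\le s\le k$ and $-1\le i<h$. We will use
\begin{equation}\label{eq:par}
rk\le n/100,\qquad 4r\le\lambda_i\le8r,\qquad \Big(1-\frac1{2h}\Big)\lambda_i\ge\lambda_{i-1}\quad(i\ge0).
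\end{equation}

\begin{lemma}[Covering Designs]\label{lem:design}
For each $s\in[k]$ there is a list $\mathcal U_s$ of $K2^{m_s}$ subsets of $[Q]$ such that:
\begin{enumerate}
\item every set of at most $rs$ symbols is contained in at least $K/4$ members of $\mathcal U_s$;
\item for $j\le k$, each member contains $rj$ independent uniform symbols with probability at most $2\cdot2^{-m_sj/s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=2^{-m_s/(rs)}\in[1/2,1)$, and take independent uniform subsets of size $\lceil\rho Q\rceil$. Item 2 holds because $(\rho+1/Q)^{rj}\le\rho^{rj}(1+2/Q)^{rk}\le2\rho^{rj}$.

A fixed set of at most $rs$ symbols lies in a random member with probability at least
\[
(\rho-rs/Q)^{rs}\ge\rho^{rs}\big(1-2(rs)^2/Q\big)\ge2^{-m_s}/2 .
\]
So it lies in at least $K/2$ members in expectation. By the Chernoff bound, it lies in fewer than $K/4$ with probability at most $e^{-K/16}=e^{-2Q}$. A union bound over at most $2^Q$ sets gives Item 1.
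\end{proof}

Fix these lists, and let $\mathcal U_0$ consist of $K$ copies of the empty set. A \emph{block of capacity $s$} is an entry of $\mathcal U_s$. Different entries count as different blocks.

A \emph{dyadic interval of height} $i<h$ is a set $v=[y2^i,(y+1)2^i)\subseteq[0,M)$. Let $B(t)$ be the usual partition of $[0,t)$ into dyadic intervals of decreasing heights, one for each binary digit $1$ of $t$. For every dyadic interval $v$ and every $a\in v$, let $\phi_v(a)\subseteq[Q]$ be the set formed by $r$ uniform symbols. All these symbols are independent. Put $\phi_v(J)=\bigcup_{a\in J}\phi_v(a)$.

\paragraph{Cells} At height $i$, a block of capacity $s$ has weight $2^{-\lambda_is}/K$. Layer $t$ has one cell for each choice of blocks $(u_v)_{v\in B(t)}$. The weight of the cell is the product of the weights of its blocks, each taken at the height of its interval. We multiply this by a \emph{penalty} $2^{-r}$ if $t>0$ and the block of the shortest interval has capacity $0$. A cell of weight $\omega$ has $\lfloor2^{n/2}\omega\rfloor$ points, each with feature $(t,(u_v)_v)$. Points of $L$ have feature $\star$. None of this depends on the hashes $\phi_v$.

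\paragraph{Concepts} The concept $c_a$ contains $L$ and all of layer $a$. For $t>a$, let $v\in B(t)$ be the interval containing $a$. Then $c_a$ contains those cells of layer $t$ with $\phi_v(a)\subseteq u_v$.

\subsection{The Construction is Sealed}

For an interval $v$ and $J\subseteq v$, let $F_v(J)$ be the total weight, at the height of $v$, of the blocks that contain $\phi_v(J)$. The lower bound below holds for every $J$. The upper bound needs $J$ to be chosen independently of $\phi_v$.

\begin{lemma}[Weight of an Interval]\label{lem:price}
Let $v$ have height $i$, and fix $J\subseteq v$ of size $j\le k$.
\begin{enumerate}
\item For every value of $\phi_v$, we have $F_v(J)\ge2^{-\lambda_ij}/4$.
\item The blocks of capacity $0$ have total weight $1$. All other blocks together have weight at most $2^{-r}$.
\item If $j\ge1$, then $F_v(J)\le2^{r-\lambda_{i-1}j}$ with probability at least $1-2^{-7h}$ over $\phi_v$.
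\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, use the blocks of capacity $j$ and Lemma \ref{lem:design}. For Item 2, note that $\sum_{s\ge1}2^{m_s-\lambda_is}\le\sum_{s\ge1}2^{-3rs}\le2^{-r}$.

For Item 3, let $N_s$ be the number of blocks of capacity $s$ that contain $\phi_v(J)$. Then $N_0=0$, and for $s\ge1$ Lemma \ref{lem:design} gives
\[
\E N_s\le2K\cdot2^{(m_s/s)(s-j)},\qquad\text{where } m_s/s=r\min\{1,2h/s\}.
\]
If $s<(1-\frac1{2h})j$, then $j-s\ge\max\{1,s/(2h)\}$, so $\E N_s\le2K2^{-r}$. Hence all these $N_s$ vanish, except with probability $2kK2^{-r}$.

For the other capacities, we claim that the expected contribution $2^{-\lambda_is}\E N_s/K$ is at most $2\cdot2^{-\lambda_{i-1}j}$. If $(1-\frac1{2h})j\le s\le j$, it is at most $2\cdot2^{-\lambda_is}$, and the claim follows from \eqref{eq:par}. If $s>j$, it is at most $2\cdot2^{-\lambda_is+r(s-j)}\le2\cdot2^{-\lambda_ij}$.

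By Markov's inequality, these contributions sum to more than $2^{r-\lambda_{i-1}j}$ with probability at most $2k2^{-r}$. The total failure probability is at most $2k(K+1)2^{-r}\le n^32^{-10h}\le2^{-7h}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:price}(2), each layer has weight at most $2^h$. So $|X|\le2^{2h}+2^{n/2+2h}\le2^{0.6n}$. The number of cells is at most
\[
2^h\big((k+1)K2^{2rh}\big)^h\le2^{h+4h^2+20h^3}\le2^{21h^3}-2\le2^{n/4}.
\]
Counting also $L$ and the strings outside $X$, there are at most $2^{21h^3}$ membership patterns. Hence $\VC^*(C)\le21h^3$. Also $\VC(C)\le\lfloor\log|C|\rfloor\le h$. The SQ learner is given in Appendix \ref{app:sq}. By Lemma \ref{lem:sealed}, it remains to show that the family is $k$-sealed.

Fix $\tau$ and a nonempty $J\subseteq\{0,\dots,\tau\}$ with $|J|\le k$. Let $b=\max J$. Condition on the hashes $\phi_v$ with $v\subseteq[0,\tau)$, which determine the traces on $X_{\le\tau}$. At most $h$ intervals contain both $b$ and $\tau$, and their hashes are still uniform. So with probability at least $1-h2^{-7h}\ge1-2^{-4h}$, the bound of Lemma \ref{lem:price}(3) holds for $J\cap v$ in each such interval $v$. Assume this from now on.

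Let $W_t$ be the total weight of the cells of layer $t$ that belong to every $c_a$ with $a\in J$. Let $W=\sum_{t\le\tau}W_t$. We claim that
\begin{equation}\label{eq:future}
W_t\le2^{h-r}W\qquad\text{for every }t>\tau .
\end{equation}
Fix $t>\tau$. Let $v\in B(t)$ be the interval containing $b$, let $i$ be its height, and put $t'=\max v+1\le t$. Let $\Pi$ be the product of $F_{v'}(J\cap v')$ over the intervals $v'\in B(t)$ that precede $v$. The partition $B(t')$ consists of these intervals followed by $v$. Since $J\cap v\ne\emptyset$, no penalty applies, and
\[
W_{t'}=\Pi\cdot F_v(J\cap v).
\]

\emph{Comparing $t$ with $t'$.} Suppose $t'<t$. Then $B(t)$ is $B(t')$ followed by between $1$ and $h-1$ shorter intervals, all disjoint from $J$. By Lemma \ref{lem:price}(2) and the penalty, the shortest contributes a factor at most $2\cdot2^{-r}$ to $W_t$. Each of the others contributes at most $2$. Hence
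\begin{equation}\label{eq:one}
W_t\le2^{h-r}W_{t'} .
\end{equation}

\emph{Comparing $t'$ with $b$.} Suppose $t'>\tau$. Then $v$ contains both $b$ and $\tau$. With $j=|J\cap v|$, our assumption gives $W_{t'}\le\Pi\cdot2^{r-\lambda_{i-1}j}$. The partition $B(b)$ consists of the intervals that precede $v$, followed by at most $h$ intervals of height less than $i$. The latter contain $j-1$ elements of $J$ in total, because they exclude $b$. Allowing for the penalty, Lemma \ref{lem:price}(1) gives
\[
W_b\ge2^{-r}\cdot\Pi\cdot4^{-h}\cdot2^{-\lambda_{i-1}(j-1)} .
\]
Since $\lambda_{i-1}\ge4r$, we obtain
\begin{equation}\label{eq:two}
W_{t'}\le2^{2r+2h-\lambda_{i-1}}W_b\le2^{h-r}W_b .
\end{equation}

If $t'\le\tau$, then \eqref{eq:future} follows from \eqref{eq:one}. If $t'>\tau$, then $W_t\le W_{t'}$, and \eqref{eq:future} follows from \eqref{eq:two}. Summing over $t$ gives $\sum_{t>\tau}W_t\le2^{2h-r}W=2^{-8h}W$.

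Finally we pass from weights to points. By Lemma \ref{lem:price}(1) and \eqref{eq:par}, we have $W\ge W_b\ge2^{-r-2h-8rk}\ge2^{-0.1n}$. Rounding loses less than one point per cell, so
\[
|P_J\cap X_{\le\tau}|\ge2^{n/2}W-2^{n/4}\ge2^{n/2}W/2 .
\]
On the other hand, $|P_J\setminus X_{\le\tau}|\le2^{2h}+2^{n/2-8h}W$. The ratio is at most $2(2^{2h-0.4n}+2^{-8h})\le2^{-7h}$, which is \eqref{eq:sealed}.
\end{proof}

\section{Algorithms for Classes of Small Dimension}

In this section, $\VC(C)\le d$ and $\VC^*(C)\le d^*$, where $d,d^*\ge1$ are known to the learner. The letters $r$, $K$ and $M$ take new values.

\begin{theorem}\label{thm:fpt}
There is a $(400d^*+1)$-learner that $(\eps,\delta)$-learns to sample $C$ in time
\[
2^{O(d\,(d^*)^2\log(2d^*))}\cdot\poly(n,1/\eps,1/\delta),
\]
where the degree of the polynomial is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:exact}
For fixed $d$ and $d^*$, there is a $\min\{d^*,2^d\}$-learner that $(\eps,\delta)$-learns to sample $C$ in time $\poly(n,1/\eps,1/\delta)$. Here the degree depends on $d$ and $d^*$.
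\end{theorem}

\subsection{Background}

We use three standard facts.
\begin{enumerate}
\item (Uniform convergence \cite{VC}) For any distribution, a sample of size $N(\eta,\delta)=O\big((d\log\frac2\eta+\log\frac2\delta)/\eta^2\big)$ estimates the mass of every concept within $\eta$, with probability at least $1-\delta$.
\item (Sauer--Shelah \cite{Sau}) Points realize at most $(m+1)^{d^*}$ membership patterns on $m$ concepts, and at most $(em/d^*)^{d^*}$ if $m\ge d^*$.
\item (Packing \cite{Hau}) For any distribution, a family of concepts whose pairwise symmetric differences have mass more than $\eta$ has size at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$.
\end{enumerate}
We write $c(x)$ for the indicator of $x\in c$.

\begin{lemma}[Clustering]\label{lem:cluster}
Let $(c_a)_{a\in Y}$ be a nonempty finite list of concepts, $\eta\in(0,1)$, and $K=(30/\eta)^d$.
\begin{enumerate}
\item There is a random map $\psi:Y\to Y$ with at most $K$ values such that $\Pr[c_a(x)\ne c_{\psi(a)}(x)]\le\eta$ for every point $x$. Here $a\sim U_Y$ is independent of $\psi$.
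\item If $|Y|\ge mK$, there is a random $m$-element set $Y'\subseteq Y$ such that, for every point $x$, the value $c_a(x)$ is constant over $a\in Y'$ with probability at least $1-m\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to find a deterministic $\psi$ or $Y'$ when $x$ is drawn from a given distribution. Take a maximal family of concepts at pairwise distance more than $\eta$. It has at most $K$ members. Let $\psi$ send each index to a nearest member, which is within distance $\eta$. This proves Item 1. For Item 2, choose $Y'$ inside a largest fiber of $\psi$ and use a union bound.
\end{proof}

\subsection{Reduction to Cutting Sequences}

Let $\pi$ be a distribution on nonempty subsets of $[0,M)$ of size at most $k$, where $k\le M$.

\begin{definition}[Cutting Sequence]
Concepts $c_0,\dots,c_{M-1}$ form a \emph{$(\pi,\beta)$-cutting sequence} if they have a common point and, for every $t<M$,
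\begin{equation}\label{eq:cut}
\E_{J\sim\pi}\Big[\mathbf 1\{\max J<t\}\,\frac{|c_t\cap P_J|}{|P_J|}\Big]\le\beta .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:reduce}
Suppose that $\pi$ is efficiently samplable and $C$ has no $(\pi,\beta)$-cutting sequence. Then a $k$-learner $(\eps,\delta)$-learns to sample $C$ in time $\poly(n,d,M,1/\beta,1/\eps,1/\delta)$.
\end{lemma}

\begin{proof}
Let $T=N(\beta,\delta/(6M))$, $\gamma=\delta/(6MT)$ and $T'=N(\eps\gamma/32,\delta/6)$. The learner works as follows.
\begin{enumerate}
\item Draw a set $S^+$ of $N(\eps/(4k+4),\delta/6)$ examples.
\item For $t=0,\dots,M-1$, draw $T$ sets $J\sim\pi$. For each one with $\max J<t$, draw a point of $P_J$. Let $c_t$ be the ERM answer with these points labeled negative and $S^+$ labeled positive. Leave the loop if $c_t$ makes a mistake.
\item Estimate within a factor $2$ the size of every intersection sampled in Step 2. Let $P$ be the one with the smallest estimate.
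\item Draw $T'$ points of $P$ and label them negative. Add $T'+1$ positive copies of each point of $S^+$. Let $f$ be the ERM answer.
\item Return the sampler that draws points of $P$ until one lies in $f$.
\end{enumerate}
Each of the following five statements fails with probability at most $\delta/6$.
\begin{itemize}
\item Every concept containing $S^+$ misses at most an $\eps/(4k+4)$ fraction of $L^\star$.
\item Every $c_t$ that makes no mistake satisfies \eqref{eq:cut}. To see this, treat a discarded $J$ as a dummy point that lies in no concept, and apply uniform convergence in each round.
\item No point drawn in Step 2 from a set with $|P_J|>|L^\star|/\gamma$ lies in $L^\star$.
\item All estimates in Step 3 are accurate.
\item The sample in Step 4 estimates every $|c\cap P|/|P|$ within $\eps\gamma/32$.
\end{itemize}
Assume all five. Since there is no cutting sequence, some $c_t$ makes a mistake. Then $L^\star$ also makes a mistake on that sample, so one of the drawn points lies in $L^\star$. Hence some sampled intersection has size at most $|L^\star|/\gamma$, and $|P|\le4|L^\star|/\gamma$.

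In Step 4, the concept $L^\star$ makes at most $T'$ mistakes. So $f$ contains $S^+$, and $f$ contains no more of the $T'$ points than $L^\star$ does. For $R=f\cap P$, this gives
\[
|R|\le|L^\star|+\frac{\eps\gamma}{16}|P|\le\Big(1+\frac\eps4\Big)|L^\star|,
\qquad
|R\cap L^\star|\ge\Big(1-\frac\eps4\Big)|L^\star| .
\]
The second bound holds because $R$ is an intersection of at most $k+1$ concepts containing $S^+$. The distance between $U_R$ and $U_{L^\star}$ is therefore $1-|R\cap L^\star|/\max\{|R|,|L^\star|\}\le\eps/2$.

Each trial in Step 5 succeeds with probability at least $\gamma/6$. Stopping after $O(\gamma^{-1}\log(4/\eps))$ trials adds at most $\eps/4$ to the distance. If generation is approximate, choose its accuracy so that the errors sum to at most $\delta/6$ during learning and at most $\eps/4$ in the sampler.
\end{proof}

\subsection{The Exact Threshold in Constant Dimension}

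\begin{lemma}\label{lem:exact}
Fix $d,d^*,k,r$. There are $M,1/\beta\le\poly(n)$ such that the following holds, where $\pi$ is the law of the set formed by $k$ independent uniform indices. Every $(\pi,\beta)$-cutting sequence has indices $z_1<\dots<z_r$ such that each nonempty $S\subseteq\{z_1,\dots,z_r\}$ with $|S|\le k$ equals $\{z_j:x\in c_{z_j}\}$ for some point $x$.
\end{lemma}

\begin{proof}
We choose $M$ at the end. Put $\Delta=(M+1)^{d^*}$ and $\beta=1/(2\Delta M^k)$. An \emph{atom} is a class of points with the same membership pattern in $c_0,\dots,c_{M-1}$. There are at most $\Delta$ atoms. For $1\le|J|\le k$, let $\alpha(J)$ be a largest atom in $P_J$, and let $w(J)=\lfloor\log|\alpha(J)|\rfloor\in\{0,\dots,n\}$.

Since $\pi(J)\ge M^{-k}$, condition \eqref{eq:cut} gives $|c_t\cap P_J|\le|P_J|/(2\Delta)\le|\alpha(J)|/2$ for all $t>\max J$. This has two consequences.
\begin{enumerate}
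\item[(a)] The atom $\alpha(J)$ is disjoint from $c_t$ for all $t>\max J$.
\item[(b)] If $\alpha(J)\subseteq P_{J'}$ and $\max J'<\max J$, then $w(J')>w(J)$. Indeed, $\alpha(J)\subseteq c_{\max J}\cap P_{J'}$.
\end{enumerate}

\emph{Claim.} Let $Z$ be a set of at most $r$ indices. Let $Y$ be a set of later indices whose size is a sufficiently large polynomial in $n$ and $m$. Then there are $z\in Y$ and an $m$-element set $Y'\subseteq Y$ after $z$ such that $\alpha(A\cup I)\cap c_z=\emptyset$ whenever $A\subseteq Z$, $\emptyset\ne I\subseteq Y'$ and $|A|+|I|\le k$.

In the proof of the claim, $A$ and $I$ always obey these size restrictions. Let $q=(n+1)^{2^r}+1$ and $\eta=1/(2^{r+1}q^2m^{k+1})$. Split $Y$ into $q$ consecutive pieces, each of size at least $m(30/\eta)^d$. From the pieces, draw independent $m$-element sets $Y_1,\dots,Y_q$ by Lemma \ref{lem:cluster}(2).

For $i\ne i'$, the atoms $\alpha(A\cup I)$ with $I\subseteq Y_{i'}$ are independent of $Y_i$, and there are at most $2^rm^k$ of them. Since $q^22^rm^k\cdot m\eta<1$, we can fix an outcome with the following property. For all $i\ne i'$, each of these atoms lies in all or in none of the concepts indexed by $Y_i$.

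Assign to $i$ the vector $(\min_{I\subseteq Y_i}w(A\cup I))_A$. There are fewer than $q$ possible vectors, so some $i<i'$ have the same one. Suppose that an atom $\alpha(A\cup I)$ with $I\subseteq Y_{i'}$ lay in all concepts indexed by $Y_i$. By (b), we would have $w(A\cup I')>w(A\cup I)$ for every $I'\subseteq Y_i$. This contradicts the equality of the minima. So the claim holds with $Y'=Y_{i'}$ and any $z\in Y_i$.

Start with $Z=\emptyset$ and $Y=[0,M)$. Apply the claim $r$ times, each time adding $z$ to $Z$ and replacing $Y$ by $Y'$. Since $r$ is constant, some power of two $M\le\poly(n)$ is large enough. Now let $S$ be as in the lemma, and let $z_j\notin S$. If $z_j>\max S$, then $\alpha(S)$ avoids $c_{z_j}$ by (a). Otherwise it does so by the $j$-th application of the claim. Any $x\in\alpha(S)$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Lemma \ref{lem:reduce}, it suffices to rule out the cutting sequences of Lemma \ref{lem:exact}.

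For $k=d^*$, take $r=d^*+2$ and consider the first $d^*+1$ selected concepts. The lemma realizes every pattern on them other than the empty and the full one. The set $S=\{z_r\}$ gives the empty pattern, and the common point gives the full one. This contradicts $\VC^*(C)\le d^*$.

For $k=2^d$, take $r=2^{d+1}$ and label the selected concepts by $\{0,1\}^{d+1}$. For each coordinate $i$, the lemma gives a point that lies in exactly the $2^d$ selected concepts whose $i$-th bit is $1$. These $d+1$ points are shattered, contradicting $\VC(C)\le d$.
\end{proof}

\subsection{A Polynomial of Fixed Degree}

The pigeonhole step above loses a power of $n$ for each selected concept. We now replace it by an entropy argument, which pays for the $n+1$ possible orders of magnitude only once. Set
\begin{gather*}
r=400d^*,\qquad \eta=\frac1{1000r},\qquad K=(30/\eta)^d,\qquad
\ell=\Big\lceil10^4\Big(\log K+\frac{\log(n+1)}r\Big)\Big\rceil,\\
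M=2^{r\ell},\qquad \Gamma=2^rM(1000rK^r)^r,\qquad \beta=\frac1{10^6M\Gamma}.
\end{gather*}
Write each index in binary as $r$ groups of $\ell$ digits, most significant first. To draw from $\pi$, choose a uniform index $b$ and a uniform subset $\sigma\subseteq[r]$. For each $j$, choose $z_j$ uniformly among the indices that agree with $b$ in the first $j-1$ groups. Output $\{b\}\cup\{z_j:j\in\sigma\}$.

Both $M$ and $1/\beta$ are at most $2^{O(dr^2\log r)}\poly(n)$. So Theorem \ref{thm:fpt} follows from Lemma \ref{lem:reduce} and the next lemma.

\begin{lemma}\label{lem:fpt}
The class $C$ has no $(\pi,\beta)$-cutting sequence.
\end{lemma}

\begin{proof}
Suppose that it has one. We define a random variable $Z$ and prove contradictory bounds on its mean.

\paragraph{The experiment.} Refine the trivial partition of $[0,M)$ in $r$ stages. In stage $j$, first split all parts by the $\ell$ digits of group $j$, one digit at a time. Then split each part $Y$ into the fibers of a map $\psi_Y$ from Lemma \ref{lem:cluster}(1), drawn independently for each part. Let $Y_{j,p}(b)$ be the part containing $b$ just before the split by digit $p$ of group $j$. Let $b_{j,p}$ be that digit of $b$.

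Independently of the partitions and of each other, draw uniform $b\in[0,M)$, $\sigma\subseteq[r]$ and $p_1,\dots,p_r\in[\ell]$. Then draw each $z_j$ independently and uniformly from $Y_{j,p_j}(b)$. Call $j$ \emph{early} if the first $j$ groups of $z_j$ form a smaller number than those of $b$. Let
\[
J=\{b\}\cup\{z_j:j\in\sigma\text{ is early}\},\qquad w=\lfloor\log|P_J|\rfloor,\qquad x\sim U_{P_J}.
\]
Note that $\max J=b$. Let $Z$ be the number of early $j$ with $x\notin c_{z_j}$.

\paragraph{Step 1: $\E Z$ is small.} Condition on the partitions, $b$, and all $p_j$ and $z_j$. Then $\sigma$ is still uniform. As $y$ ranges over all points, there are at most $(er/d^*)^{d^*}$ sets of the form $A=\{\text{early }j:y\notin c_{z_j}\}$. The set given by $x$ is disjoint from $\sigma$. Hence
\[
\E\,2^Z\le\sum_A2^{|A|}\Pr[A\cap\sigma=\emptyset]\le(400e)^{d^*}.
\]
By Jensen's inequality, $\E Z<11d^*$.

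\paragraph{Step 2: Later concepts usually cut $P_J$.} Call a set $I$ \emph{bad} if $|c_t\cap P_I|>|P_I|/1000$ for some $t>\max I$. By \eqref{eq:cut} and Markov's inequality, $\pi(\text{bad})\le1000M\beta=1/(1000\Gamma)$.

Fix the partitions and the $p_j$. There are at most $2^{j\ell}K^r$ parts after stage $j$. So with probability at least $0.999$, for every $j$ the part of $b$ after stage $j$ has size at least $2^{(r-j)\ell}/(1000rK^r)$. For such $b$, each value of $z_j$ is at most $2^\ell\cdot1000rK^r$ times as likely as in the definition of $\pi$. Each value of the set of early $j\in\sigma$ is at most $2^r$ times as likely as under a uniform choice. The product of these factors is $\Gamma$, so
\begin{equation}\label{eq:bad}
\Pr[J\text{ is bad}]\le0.001+\Gamma\pi(\text{bad})\le0.002 .
\end{equation}

\paragraph{Step 3: The value $w$ says little about a typical digit.} Let $G_{j,p}$ consist of all the partitions, $\sigma$, $(p_i)_{i\in\sigma}$, $(z_i)_{i\in\sigma,\,i<j}$ and $Y_{j,p}(b)$. In lexicographic order, each $G_{j,p}$ determines all the previous ones and all the previous digits of $b$.

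Given $G_{j,p}$, the index $b$ is uniform on $Y_{j,p}(b)$. The entropy of $b$ is $r\ell$, and the $r$ splits into fibers account for at most $r\log K$ of it. The chain rule therefore gives
\[
\sum_{j,p}H(b_{j,p}\mid G_{j,p})\ge r\ell-r\log K,
\qquad
\sum_{j,p}I(b_{j,p};w\mid G_{j,p})\le H(w)\le\log(n+1).
\]
Let $f_{j,p}=\Pr[b_{j,p}=1\mid G_{j,p},w]$. By Pinsker's inequality,
\[
\sum_{j,p}\E(f_{j,p}-\tfrac12)^2\le\sum_{j,p}\big(1-H(b_{j,p}\mid G_{j,p},w)\big)\le r\log K+\log(n+1)\le10^{-4}r\ell .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ent}
\frac1\ell\sum_{j,p}\E|f_{j,p}-\tfrac12|\le0.01\,r .
\end{equation}

\paragraph{Step 4: $\E Z$ is large.} Fix $(j,p)$ and write $G=G_{j,p}$. Given $G$, let $(b',J',w')$ be a copy of $(b,J,w)$ that is independent of $(b,J,x)$. It is built from the same $z_i$ for $i<j$ and from fresh indices $z_i'$ for $i\ge j$. Define the event
\[
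\mathcal E_{j,p}=\{\,j\notin\sigma,\ \ b'_{j,p}=0,\ \ b_{j,p}=1,\ \ w'\le w\,\}.
\]
When $j\notin\sigma$, neither $p_j$ nor $z_j$ affects $(G,b,J,x)$. Given also that $p_j=p$, the index $z_j$ is a fresh uniform element of $Y_{j,p}(b)$, so we may take $z_j=b'$. On $\mathcal E_{j,p}$ this makes $j$ early. Hence
\begin{equation}\label{eq:EZ}
\E Z\ge\frac1\ell\sum_{j,p}\Pr[\mathcal E_{j,p}\text{ and }x\notin c_{b'}].
\end{equation}

Let $f=f_{j,p}$, and let $f'$ be the same function evaluated at $(G,w')$. Given $(G,w,w')$, the two conditions on digits hold with probability $f(1-f')\ge\frac14-|f-\frac12|-|f'-\frac12|$. By symmetry, $\Pr[w'\le w\mid G]\ge\frac12$. Also $\Pr[j\notin\sigma]=\frac12$. Thus
\begin{equation}\label{eq:event}
\Pr[\mathcal E_{j,p}]\ge\frac1{16}-2\,\E|f_{j,p}-\tfrac12| .
\end{equation}
If $\mathcal E_{j,p}$ holds and $x\in c_{b'}$, then one of the following three events occurs.

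\emph{(i) The set $J'$ is bad.} Since $J'$ has the same law as $J$, this has probability at most $0.002$ by \eqref{eq:bad}.

\emph{(ii) The event $\mathcal E_{j,p}$ holds, $J'$ is not bad, and $x\in P_{J'}$.} Here $\max J'=b'<b$ and $|P_{J'}|\le2|P_J|$. Given $J$ and $J'$, the probability that $x\in P_{J'}$ is at most $|c_b\cap P_{J'}|/|P_J|\le0.002$.

\emph{(iii) We have $j\notin\sigma$, $b_{j,p}\ne b'_{j,p}$ and $x\in c_{b'}\setminus P_{J'}$.} Let $Y$ and $Y'$ be the parts of $b$ and $b'$ just before the split into fibers in stage $j$. They are different. The elements of $J'$ from stages before $j$ also belong to $J$, so their concepts contain $x$. Hence $x\notin c_{z_i'}$ for some $i>j$. Since $\psi_{Y'}(z'_i)=\psi_{Y'}(b')$, some index $a$ among $b'$ and the $z_i'$ with $i>j$ has $c_a(x)\ne c_{\psi_{Y'}(a)}(x)$.

Condition on the partitions up to that moment, and on $\sigma$, $Y$, $Y'$ and $x$. The later refinements affect $x$ only through those inside $Y$. So $\psi_{Y'}$ still has the law of Lemma \ref{lem:cluster}(1), and $b'$ is uniform on $Y'$, independently of all refinements inside $Y'$. Given these refinements, each $z_i'$ with $i>j$ is also uniform on $Y'$, since it is a uniform element of the part of $b'$. A union bound over at most $r$ indices shows that (iii) has probability at most $r\eta=0.001$.

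Combining these bounds with \eqref{eq:ent}, \eqref{eq:EZ} and \eqref{eq:event}, we get
\[
\E Z\ge r\Big(\frac1{16}-0.02-0.005\Big)=15d^* ,
\]
which contradicts Step 1.
\end{proof}

\section{Conclusion}

For polynomial-time learners, the number of concepts per intersection equals the dual VC dimension when that dimension is constant. It reaches the general bound $\Theta(n/\log n)$ already at polylogarithmic dimension. We have not located the jump exactly. When both dimensions are at most $D$, the running time of our algorithm depends on $D$ through a factor $2^{O(D^3\log(2D))}$, while our lower bound is $2^{\Omega(D^{1/3})}$. It also remains open whether a class with the parameters of Theorem \ref{thm:main} can have efficiently implementable oracles under a cryptographic assumption.

\appendix
\section{The SQ Learners}\label{app:sq}

Fix a target $c_a$ with $0\le a\le M$, an arbitrary distribution on points, and an accuracy $\eps$. Every hypothesis below accepts $L$ and rejects the strings outside $X$. Both are recognizable from their features.

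\paragraph{The class of Theorem \ref{thm:star}} Use tolerance $\eps/10$. Estimate the mass of the positive points outside $L$. If the estimate is at most $0.9\eps$, output $L$. Otherwise this mass is at least $0.8\eps$, and $a<M$.

Grow binary prefixes one digit at a time. Keep a prefix if the estimated probability that some element of the feature $S$ begins with it is at least $\eps/2$. All prefixes of $a$ are kept. Since $|S|\le k$, at most $k/(0.4\eps)$ prefixes of each length are kept. After $h$ rounds, output the surviving concept with the smallest estimated error. Its true error is at most $\eps/5$.

\paragraph{The class of Theorem \ref{thm:main}} Let $g(t)$ be the mass of the positive points in layers before $t$, and let $\tilde g(t)$ be an estimate with tolerance $\eps/8$. If $\tilde g(M)\le\eps/4$, output $L$. Otherwise, binary search finds $t_0$ with $\tilde g(t_0)\le\eps/4<\tilde g(t_0+1)$. Then $g(t_0+1)>0$, so $a\le t_0$. Rejecting all layers before $t_0$ causes error at most $3\eps/8$.

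Divide the other layers into at most $h+1$ groups. Layer $t_0$ forms one group, and the layers $t>t_0$ are grouped by the highest binary digit in which $t$ differs from $t_0$. For $t>a$, the interval of $B(t)$ that contains $a$ is determined by the highest digit in which $t$ differs from $a$. Since $a\le t_0$, this digit is the same throughout a group. So within each group, $c_a$ is a monotone conjunction, possibly empty, of the $hQ$ variables ``there is a block at height $i$, and it contains the symbol $y$''.

Let $\theta=\eps/(4(h+1)hQ)$. For each group and variable, estimate within $\theta$ the mass of the positive points of that group on which the variable is false. Keep the variable if the estimate is at most $\theta$. In each group, predict with the conjunction of the kept variables. Every variable of the true conjunction is kept, so there are no false positives. Each kept variable rejects positive mass at most $2\theta$. The total error is at most $3\eps/8+\eps/2<\eps$.

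\end{document}
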